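\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\D{\mathbf{D}}
\def\V{\mathbf{V}}
\def\St{\mathcal{S}}

\begin{document}
\title{On the Lumpability of Symmetric Time-to-Live Cache Sub-Trees:\\ A Proof by Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ independent sub-trees of a Time-to-Live (TTL) cache hierarchy that are described by the same Markov arrival process (MAP) with $m$ states. Elsayed and Rizk showed that the $m^n$ states of their superposition can be lumped into $\binom{n+m-1}{m-1}$ states by recording only how many sub-trees are in each state. Their proof, like the standard proofs of lumpability by symmetry, verifies a criterion on the transition rates.

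In this paper, we prove the theorem directly from the definition of lumpability. The future lumped state is a sum of independent vectors, and the present lumped state says how many of these vectors have each law. No group action, rate matrix or lumpability criterion is needed, and the same step shows that the law of the miss process is preserved. The convolution identity behind the proof is classical for independent particles. Separately, we show that lumping can be iterated through any finite tree whose caches interact by the local rules that we state.
\end{abstract}

\section{Introduction}

Exact performance models of TTL cache hierarchies describe the misses of every sub-tree by a MAP. This approach is due to Berger et al.~\cite{Berger} for instantaneous object fetches and was extended to random fetch delays by Elsayed and Rizk~\cite{ER}. Its cost is a state set that grows exponentially with the number of caches.

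The main theorem of~\cite{ER} reduces this cost when sibling sub-trees are independent and symmetric. It states that their joint MAP is lumpable when states that differ by a permutation of the sub-trees are identified~\cite[Theorem~2]{ER}. A companion result counts the remaining states~\cite[Theorem~1]{ER}.

In this paper, we observe that the quantity kept by this lumping is a \emph{sum} over the sub-trees. So is the number of misses. The law of a sum of independent terms does not depend on their order, and this fact is the whole proof.

The paper contains the following:
\begin{itemize}
\item We prove the lumpability theorem for any number of independent copies of any finite MAP, with one displayed identity and no lemmas. The proof carries the miss counter along and gives the lumped transition law at all times.
\item We recover the accompanying statements of~\cite{ER}: the number of lumped states, its two bounds, and the row-sum condition on the rates.
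\item For completeness, we also treat permutations \emph{inside} the sub-trees, under a formal version of the parent--child rules of~\cite{ER}. This extension uses a standard rate count and is not needed for the main theorem.
\end{itemize}

Sect.~\ref{sec:background} reviews the known proofs and Sect.~\ref{sec:model} fixes the model. Sect.~\ref{sec:lumping} contains the main proof. Sect.~\ref{sec:trees} treats entire hierarchies and Sect.~\ref{sec:conclusions} concludes.

\section{Background and Related Work}
\label{sec:background}

\subsection{Lumping through Transition Rates}

Lumpability is usually established with the row-sum criterion: the total rate from a state into a block must depend only on the block of that state~\cite{KS}. The proof in~\cite{ER} checks this criterion for the total rate matrix $\mathbf{Q}$. It shows that a transition changes at most one sub-tree (Lemma~3 there) and that the rates are invariant under permutations (Lemma~4). It then treats the rates between blocks and within a block separately.

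The shortest general proof by symmetry that we know has three steps. One shows that the rates are invariant under a group, re-indexes the sum over an orbit, and applies the criterion. This method appears in~\cite{Buchholz,STK}, \cite[Theorem~6]{Ring} and \cite[Theorem~1]{KADK}, and was recently applied to matching models in~\cite{YF}.

For independent components the group can be avoided by computing the row sums explicitly and then applying the criterion. The result is the count-server-for-phase representation of queueing theory~\cite{RL,HA}.

\subsection{Independent Particles}

A population of independent individuals evolves as the sum of the contributions of its initial members. This is the branching property~\cite{AN}. Jahnke and Huisinga~\cite{JH} express the solution of the master equation for monomolecular reactions as a convolution of multinomial and Poisson laws. For a closed system, their formula is our Eq.~\eqref{eq:kernel} without the miss counter. Markov chains of particle counts are also studied in~\cite{ZL}.

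\textit{Relation of this paper to \cite{ER,KADK,HA,JH}:} The lumpability theorem, the lumped rates and the convolution idea are all known, and their connection may be folklore. What we contribute is to use the convolution, with the miss counter as an extra coordinate, as the entire proof for MAPs. Each rate-based proof needs a computation with the rate matrix, and also a theorem that turns this computation into a statement about the process. The proof below needs neither, and it is in this sense that it is simpler. It relies on independence, which is a hypothesis of the theorem in~\cite{ER}, so it does not replace the group argument for interacting components.

\section{System Model and Problem Statement}
\label{sec:model}

A MAP consists of a state process $J(t)$ on a finite set and a counter $N(t)$ with $N(0)=0$, which here counts misses. It is specified by a hidden and an active rate matrix, and active transitions increment $N$. We use its Markov property in the following form.
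\begin{itemize}
\item[(M)] Given the history up to time $s$, the pair $\big(J(s+t),\,N(s+t)-N(s)\big)$ has the law of $(J(t),N(t))$ for the MAP started in the state $J(s)$.
\end{itemize}

We describe a partition of the states by a labelling $c$, whose level sets are the blocks. Lumpability means that $(c(J),N)$ again has this Markov property.

\begin{definition}
\label{def:lump}
A MAP is \emph{lumpable} with respect to $c$ if there are probability laws $K_t(i)$ such that, for every initial distribution and all $s,t\ge0$, the pair $\big(c(J(s+t)),\,N(s+t)-N(s)\big)$ has law $K_t\big(c(J(s))\big)$ given the history of $(c(J),N)$ up to time $s$.
\end{definition}

In particular, $c(J)$ is then a Markov chain whose transition law does not depend on the initial distribution. This is the classical notion of lumpability~\cite{KS}, which is the one used in~\cite{ER}.

Symmetric sub-trees have the same MAP. We denote its state set by $\St=\{1,\dots,m\}$ and its matrices by $(\mathbf d_0,\mathbf d_1)$. The \emph{level superposition} $M_{\mathrm{lvl}}$ of $n$ such sub-trees, started in $A\in\St^n$, consists of independent copies $(J_j,N_j)$ started in $A_1,\dots,A_n$. Its state and counter are
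\[
J=(J_1,\dots,J_n),\qquad N=N_1+\dots+N_n .
\]
Its matrices are the Kronecker sums $\D_k=\mathbf d_k\oplus\dots\oplus\mathbf d_k$ for $k=0,1$.

In~\cite[Sect.~6.3]{ER}, two states of $M_{\mathrm{lvl}}$ are equivalent if a permutation of the $n$ sub-trees takes one to the other. Two tuples are rearrangements of each other exactly when each symbol occurs equally often in both. Hence the blocks are the level sets of the \emph{frequency vector}
\[
\nu(A)=e_{A_1}+\dots+e_{A_n},
\]
where $e_a$ is the $a$-th unit vector of $\mathbb Z^m$. The problem is to count these blocks and to show that $M_{\mathrm{lvl}}$ is lumpable with respect to $\nu$. We allow all $m,n\ge1$ and do not assume irreducibility.

\section{MAP Lumping for Symmetric Sub-Trees}
\label{sec:lumping}

In this section, we first count the blocks, then prove lumpability, and finally read off the lumped matrices.

\subsection{The Number of Lumped States}

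\begin{theorem}[{\cite[Theorem~1 and Corollary~2]{ER}}]
\label{thm:count}
The number of blocks of $\St^n$ is
\[
N_p=\binom{n+m-1}{m-1}\le\min\big\{m^n,\,(n+1)^{m-1}\big\}.
\]
\end{theorem}

\begin{proof}
The values of $\nu$ are the non-negative integer vectors with sum $n$. Writing $\nu_1$ stars, a bar, $\nu_2$ stars, and so on, identifies them with the words of $n$ stars and $m-1$ bars. The first bound holds because they form the image of $\St^n$. The second holds because $\nu_1,\dots,\nu_{m-1}\in\{0,\dots,n\}$ determine $\nu_m$.
\end{proof}

The stars-and-bars count is the one used in~\cite{ER}. The last two sentences of the proof replace the induction and the factorial estimate given there.

\subsection{Lumpability}

Let $\mu_{a,t}$ be the law of the vector $\big(e_{J_1(t)},N_1(t)\big)\in\mathbb Z^{m+1}$ for one sub-tree started in state $a$. We write $*$ for convolution, with $\mu^{*0}$ the unit mass at the origin, and abbreviate $\nu(J(t))$ to $\nu(t)$.

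\begin{theorem}[{\cite[Theorem~2]{ER}}, with the miss counter]
\label{thm:main}
The level superposition of $n$ independent copies of a finite MAP is lumpable with respect to the frequency vector, with
\begin{equation}
\label{eq:kernel}
K_t(\nu)=\mu_{1,t}^{*\nu_1}*\dots*\mu_{m,t}^{*\nu_m}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the history of all sub-trees up to time $s$. By (M) and the independence of the sub-trees,
\[
\big(\nu(s+t),\,N(s+t)-N(s)\big)=\sum_{j=1}^n\big(e_{J_j(s+t)},\,N_j(s+t)-N_j(s)\big)
\]
is a sum of independent vectors, with one term of law $\mu_{a,t}$ for each of the $\nu_a(s)$ sub-trees in state $a$. Its conditional law is therefore $K_t(\nu(s))$. As this depends on the history only through $\nu(s)$, it is also the conditional law given the history of $(\nu,N)$.
\end{proof}

Note that the sub-trees may be lumped at the same time. If the sub-tree MAP is lumpable with respect to a labelling $c$, then the law of $(e_{c(J_1(t))},N_1(t))$ depends only on the initial label. The same proof, with $e_{c(J_j)}$ in place of $e_{J_j}$, shows that $M_{\mathrm{lvl}}$ is lumpable with respect to $\sum_j e_{c(A_j)}$.

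\subsection{The Lumped Matrices}

The row-sum condition verified in~\cite{ER} now follows from the theorem, together with the familiar rates of~\cite{RL,HA}.

\begin{corollary}
\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\nu,\nu'$ be frequency vectors, possibly equal, and let $k\in\{0,1\}$. For every $A$ with $\nu(A)=\nu$,
\begin{equation}
\label{eq:rates}
\sum_{B:\ \nu(B)=\nu'}\D_k(A,B)=\sum_{a,b:\ \nu-e_a+e_b=\nu'}\nu_a\,\mathbf d_k(a,b)=:\hat\D_k(\nu,\nu').
\end{equation}
In particular, $\mathbf Q=\D_0+\D_1$ satisfies the row-sum condition.
\end{corollary}

\begin{proof}
For any MAP and $k\in\{0,1\}$, the derivative at $t=0$ of $\mathbb P(J(t)=b,\,N(t)=k\mid J(0)=a)$ is the $(a,b)$ entry of its $k$-th matrix. So the left side of~\eqref{eq:rates} is the derivative at $0$ of the mass that $K_t(\nu)$ gives to $(\nu',k)$. By~\eqref{eq:kernel}, this mass is a finite sum of products, and we apply the product rule. At $t=0$ each factor $\mu_{a,t}$ is the unit mass at $(e_a,0)$, and its mass at $(e_b,k)$ has derivative $\mathbf d_k(a,b)$. Each of the $\nu_a$ such factors thus contributes $\mathbf d_k(a,b)$ at $(\nu-e_a+e_b,k)$.
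\end{proof}

Let $\V$ be the $0$--$1$ matrix that assigns each state to its block. Then~\eqref{eq:rates} reads $\D_k\V=\V\hat\D_k$. If $\pi$ is a stationary distribution of $M_{\mathrm{lvl}}$, then $\hat\pi=\pi\V$ is stationary for the lumped MAP and $\hat\pi\hat\D_1\mathbf 1=\pi\D_1\mathbf 1$. The miss rate, and with it the hit probability, is therefore unchanged.

For example, take $n$ leaf caches with Poisson requests of rate $\lambda$, and with exponential TTLs and delays of rates $\lambda_T$ and $\lambda_\Delta$. At each cache the object is absent ($0$), present ($1$) or being fetched ($F$). The lumped MAP has $\binom{n+2}{2}$ states and the following transitions out of $\nu$.
\begin{center}
\begin{tabular}{llll}
Event & New state & Rate & Kind\\ \hline
A miss starts a fetch & $\nu-e_0+e_F$ & $\nu_0\lambda$ & active\\
A miss occurs during a fetch & $\nu$ & $\nu_F\lambda$ & active\\
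A fetch ends & $\nu-e_F+e_1$ & $\nu_F\lambda_\Delta$ & hidden\\
A TTL expires & $\nu-e_1+e_0$ & $\nu_1\lambda_T$ & hidden
\end{tabular}
\end{center}

\section{Iterative Lumping of Cache Hierarchies}
\label{sec:trees}

Elsayed and Rizk apply their theorem level by level, to sub-trees that have already been lumped. Between two levels they attach a parent cache by an operation called \emph{line superposition}. In this section, we check that this procedure is exact and accounts for all automorphisms of the rooted tree, including those inside the sub-trees.

Line superposition is described in~\cite[Sect.~4]{ER} through rules and examples, which we formalize as follows. Each cache has a finite set of local states. A state of the sub-tree rooted at that cache is $(p,A_1,\dots,A_n)$, where $p$ is the local state and the $A_j$ are valid states of the child sub-trees. Transitions are of kind $0$ (hidden) or $1$ (active).
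\begin{itemize}
\item[(R1)] The cache makes transitions $p\to p'$ of kind $k$ on its own, at rates that depend only on $(p,p',k)$.
\item[(R2)] Consider a transition of kind $l$ in a child sub-tree that takes the local state of the child from $x$ to $y$, possibly with $x=y$. It is either suppressed, or executed at its original rate with a kind $k$ and a new parent state $p'$. The decision and $(k,p')$ depend only on $(p,l,x,y)$.
\item[(R3)] Whether a state is valid depends only on $p$ and the multiset of the local states of the children. Invalid states and the transitions into them are removed.
\end{itemize}
Rule (R2) covers three operations of~\cite{ER}: a child cannot complete a fetch while its parent is fetching, a miss served within the hierarchy becomes hidden, and a miss at an empty parent starts a fetch there. Rule (R3) covers the removal of states in which a parent fetches although no child is waiting.

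The \emph{type} of a cache consists of its local state set and its rules. We take the local state sets of different types to be disjoint. Isomorphisms of trees preserve the root, the edges and the types. We label states recursively by
\[
c(p,A_1,\dots,A_n)=\Big(p,\ \sum_{j=1}^n e_{c(A_j)}\Big),
\]
where the unit vectors are now indexed by labels and the sum is empty at a leaf.

\begin{proposition}
\label{prop:tree}
In a finite caching tree that obeys (R1)--(R3), two states have the same label if and only if an automorphism takes one to the other. The MAP of the tree is lumpable with respect to $c$. Its lumped transition rates are determined by those of the child sub-trees and the rules of the root.
\end{proposition}

The proof is in Sect.~\ref{app:tree}. The proposition includes a level superposition of sub-trees that have not been lumped. For this, add a one-state parent that has no transitions of its own and executes every child transition unchanged.

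\section{Conclusions}
\label{sec:conclusions}

We proved the lumpability theorem of Elsayed and Rizk by writing the frequency vector and the miss count of independent, identical sub-trees as one sum. The transition law of the lumped MAP is a convolution, and its rate matrices are the derivative of this convolution at time zero. Under the local rules (R1)--(R3), a separate rate count shows that the lumping remains exact when it is iterated through a hierarchy.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:tree}}
\label{app:tree}

\begin{proof}
\emph{Labels.} We show by induction on the height that states of two trees have equal labels exactly when an isomorphism takes one to the other. Equal labels mean that the roots have the same local state, hence the same type, and that the child sub-trees can be matched so that matched states have equal labels. By induction, the second condition means that matched states correspond under isomorphisms of the child sub-trees. Together, these are precisely the data of an isomorphism that takes one state to the other.

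\emph{Rates.} Let $\mathbf R_k(u,u')\ge0$ be the total rate of transitions of kind $k$ from $u$ to $u'$, loops included. The matrices of the tree are then
\[
\D_1=\mathbf R_1,\qquad \D_0=\mathbf R_0-\operatorname{diag}\big((\mathbf R_0+\mathbf R_1)\mathbf 1\big).
\]
We claim that $\sum_{u':\,c(u')=i'}\mathbf R_k(u,u')$ is a function $r_k(c(u),i')$ of the labels alone. Again we use induction on the height. Let $c(u)=(p,\nu)$.

The transitions in (R1) lead to labels $(p',\nu)$ at rates determined by $p$. At a leaf there are no others. By induction, the child sub-trees with label $i$ make transitions of kind $l$ to label $i'$ at total rate $\nu_i\,r_l(i,i')$. The local states $x,y$ in (R2) are the first entries of $i,i'$, so (R2) treats all these transitions alike. If they are executed, they have a common kind $k$ and lead to the common label $(p',\nu-e_i+e_{i'})$. By (R3), the validity of a target depends only on its label. Every contribution is thus determined by $(p,\nu)$, which proves the claim. This computation uses only the rates $r_l$ of the child sub-trees and the rules of the root, which proves the last assertion of the proposition.

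\emph{Lumpability.} By the claim, the diagonal term in $\D_0$ also depends only on the label. Hence $\D_k\V=\V\hat\D_k$ for some matrices $\hat\D_0,\hat\D_1$, where $\V$ assigns states to labels. The exponential series gives
\[
\mathrm e^{t(\D_0+z\D_1)}\,\V=\V\,\mathrm e^{t(\hat\D_0+z\hat\D_1)},\qquad t\ge0,\quad 0\le z\le1 .
\]
For any MAP, the $(u,u')$ entry of $\mathrm e^{t(\D_0+z\D_1)}$ is $\mathbb E[z^{N(t)}\mathbf 1_{J(t)=u'}\mid J(0)=u]$; see~\cite[Ch.~XI]{Asmussen}. So row $u$ of the left side determines the law of $(c(J(t)),N(t))$ started from $u$, and row $u$ of the right side depends only on $c(u)$. Calling this law $K_t(c(u))$, property (M) gives Definition~\ref{def:lump}.
\end{proof}

\end{document}
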